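# The implicit midpoint rule for accretive operators in $L^p$: the sharp range $4/3\le p\le 4$ for Lipschitz semilinear problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the spaces $L^p$, $1\le p<\infty$, in which the implicit midpoint rule always converges for the problem $u'+Au+Bu\ni0$ with initial value in the domain of $B$. Suppose that $A$ is globally Lipschitz and $-B$ generates a linear $C_0$-semigroup. For $4/3\le p\le4$, the error of $N$ steps on $[0,1]$ is $O(N^{-2/3+\varepsilon})$ for every $\varepsilon>0$, although the linear step may be unstable. For every other $p$ the iterates can grow faster than any power of $N$, even if $A$ is inverse strongly accretive and $B$ generates a group of isometries. If $B$ may be a nonlinear m-accretive operator, the rule can diverge exponentially for every $p\ne2$. We give applications to a forward-backward method and to a viscosity iteration.

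**Keywords:** Implicit midpoint rule, accretive operator, semilinear evolution equation, Bochner–Riesz estimate, forward-backward method.

**2020 MSC:** 47H06, 47J35, 65J08, 65M12, 42B15.

## 1. Introduction

Let $A:X\to X$ and $B:X\to2^X$ be operators on a real Banach space $X$. The solutions of the inclusion $0\in Ax+Bx$ are the equilibria of

$$u'(t)+Au(t)+Bu(t)\ni0,\qquad u(0)=x_0. \tag{1.1}$$

We study the implicit midpoint rule for this problem on $[0,1]$:

$$x_{n+1}\in x_n-h(A+B)\Big(\frac{x_n+x_{n+1}}2\Big),\qquad h=\frac1N,\quad 0\le n<N. \tag{1.2}$$

In 1971, Crandall and Liggett [8] proved that the backward Euler method converges for every m-accretive operator in every Banach space. In Hilbert spaces the midpoint rule converges as well, since its step is then nonexpansive [4, 14]. Forward-backward methods in Banach spaces were analyzed by López et al. [15] for the inclusion, and by Contreras and Peypouquet [6] for (1.1).

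In 2014, Alghamdi et al. [1] used the midpoint rule to find fixed points of nonexpansive mappings. In 2017, Yang and Zhao [22] applied it to accretive operators in a class of Banach spaces that contains every $L^p$ with $1<p<\infty$. Their iteration is

$$x_{n+1}=\alpha_nf(x_n)+\lambda_nx_n+\delta_nT_n\Big(\frac{x_n+x_{n+1}}2\Big)+e_n, \tag{1.3}$$

where $f$ is a contraction, $T_n$ is a nonexpansive forward-backward mapping, and the three weights are nonnegative with sum one. If $\alpha_n=0$ and $e_n=0$, this is the midpoint rule for $I-T_n$ with step $2\delta_n/(2-\delta_n)\le2$. Their theorem therefore concerns the nonstiff regime. It leaves open whether the midpoint rule works in these spaces for stiff or unbounded operators, which are the usual reason for using an implicit method.

For linear homogeneous equations the answer is known. The rule is unstable in $L^p$ for $p\neq2$: when $B=d/dx$, the norm of $n$ steps grows like $n^{|1/2-1/p|}$ (see [3]). Nevertheless, Hersh and Kato [12] and Brenner and Thomée [2] proved in 1979 that it converges for sufficiently regular data in every Banach space. Lower order terms can destroy such weak stability (see [17]), and Gronwall's lemma gives no useful bound when a Lipschitz term is added. The analyses of nonlinear equations in [13, 16, 20] use smooth nonlinearities and settings in which the linear step is stable.

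This paper answers the question for $X=L^p[0,1]$, $1\le p<\infty$, and $x_0\in D(B)$.

* Let $A$ be globally Lipschitz and let $-B$ generate a linear $C_0$-semigroup. If $4/3\le p\le4$, then (1.2) converges uniformly with error at most $N^{-2/3+o(1)}$ (Theorem 3.2). The exponent $2/3$ is optimal.
* If $p<4/3$ or $p>4$, there is one such problem for which $\|x_N\|\ge\exp(cN^\beta)$ for all large $N$, with $c,\beta>0$. In it, $A$ is inverse strongly accretive and $B$ is linear and m-accretive (Theorem 3.3).
* For every $p\ne2$ there is a problem with $A=0$ and a nonlinear m-accretive $B$ for which $\|x_N\|\ge e^{cN}$ for all large $N$ (Theorem 3.5).

The interval $[4/3,4]$ is that of the Carleson–Sjölin theorem on Bochner–Riesz means in the plane [5]. It appears because the rule bends the straight dispersion relation of the translation group into a curve. Inside this interval, curvature makes the powers of the linear step bounded *on average in time*, up to a power of $\log N$. That power is small enough to survive exponentiation. Outside the interval, a Lipschitz mapping can feed an amplified wave back into the equation repeatedly.

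Several tools are borrowed. Lemma 2.2 is the $L^4$ argument of Fefferman [10] and Córdoba [7]; see Rogers [18] for estimates of this kind for dispersive equations. Lemma 2.3 is a variant of Haase's transference principle [11]. The consistency estimate and the focusing waves follow the linear theory [2, 3]. To our knowledge, the three theorems above are new.

## 2. Preliminaries

An operator $B$ is *accretive* if $\|x-y\|\le\|x-y+\lambda(v-w)\|$ for all $v\in Bx$, $w\in By$ and $\lambda>0$. It is *m-accretive* if, in addition, $I+\lambda B$ is onto for every $\lambda>0$. A mapping $A$ is *$\alpha$-inverse strongly accretive of order $s>1$* if, for all $x,y$,

$$\langle Ax-Ay,j_s\rangle\ge\alpha\|Ax-Ay\|^s$$

for some $j_s\in X^*$ with $\langle x-y,j_s\rangle=\|x-y\|^s$ and $\|j_s\|=\|x-y\|^{s-1}$. If $F$ is nonexpansive, then $2I-F$ has this property for every $s>1$, with $\alpha=3^{-s}$.

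Put $J=(I+\frac h2B)^{-1}$, $R=2J-I$ and $y_n=(x_n+x_{n+1})/2$. Then (1.2) reads $y_n=J(x_n-\frac h2Ay_n)$. For Lipschitz $A$ and small $h$, this equation has a unique solution if $B$ is m-accretive or $-B$ generates a linear $C_0$-semigroup. For linear $B$ it is equivalent to

$$x_{n+1}=Rx_n-hJAy_n. \tag{2.1}$$

The scalar functions corresponding to $J$ and $R$ are

$$\rho(z)=\frac1{1+z},\qquad r(z)=\frac{1-z}{1+z}.$$

On the line $z=\kappa+i\xi$, $\kappa\ge0$, we have $|r|^2=1-4\kappa|\rho|^2$. If $\kappa\le1/2$, then $r=|r|e^{i\psi_\kappa}$, where

$$\psi_\kappa(\xi)=-\arctan\frac{\xi}{1-\kappa}-\arctan\frac{\xi}{1+\kappa}.$$

Uniformly in these $\kappa$,

$$|\psi_\kappa'(\xi)|\asymp\frac1{1+\xi^2},\qquad|\psi_\kappa''(\xi)|\asymp\frac{|\xi|}{(1+\xi^2)^2}. \tag{2.2}$$

We write $p'$ for the conjugate exponent of $p$ and put $q=\max\{p,p'\}$. The Fourier multiplier on $\mathbb R$ with symbol $a$ is $a(\mathsf D)$, and its norm on $L^p(\mathbb R)$ is $\|a\|_{M_p}$. For matrix symbols we use the $\ell^p$ norm on the components. The positive constants $c,C$ may change from line to line and never depend on $N$.

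**Lemma 2.1** ([3, 9, 19])**.**

(i) *For $1<p<\infty$, $\|a\|_{M_p}\le C_p(\sup|a|+\operatorname{Var}a)$.*

(ii) *Let $a\in C^1$ be supported in an interval of length $\ell$, with $|a|\le1$ and $|a'|\le\Theta/\ell$, where $\Theta\ge1$. Then $\|a\|_{M_p}\le C\Theta^{|1/2-1/p|}$ for $1\le p\le\infty$.*

(iii) *Let $I$ run through the intervals $\pm[2^l,2^{l+1})$, $l\in\mathbb Z$, and let $P_I=1_I(\mathsf D)$. Then $\|(\sum_I|P_If|^2)^{1/2}\|_4\asymp\|f\|_4$.*

(iv) *If $\psi$ is real and smooth, and $|\psi''|\ge c_0>0$ on an interval $I$, then*

$$\Big|\int_Ie^{i(t\psi(\xi)+x\xi)}a(\xi)\,d\xi\Big|\le C(c_0|t|)^{-1/2}(\sup|a|+\operatorname{Var}a).$$

The power of the logarithm in the next lemma matters, so we include the proof.

**Lemma 2.2** (cf. [7, 10])**.** *Let $\psi\in C^2[1/2,4]$ be real with $c_0\le|\psi''|\le1/c_0$. If $f\in L^2(\mathbb R)$ and $\hat f$ is supported in $[1,2]$, then*

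$$\int_0^L\|e^{it\psi(\mathsf D)}f\|_4^4\,dt\le C(c_0)\,L\log(2+L)\,\|f\|_4^4,\qquad L>0.$$

*Proof.* Subtracting an affine function from $\psi$ does not change the norms. Hence Lemma 2.1(i) covers $L\le64$.

Let $L>64$ and $\delta=L^{-1/2}$. Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_k\chi(\cdot-k)=1$, and put

$$f_k=\chi(\mathsf D/\delta-k)f,\qquad u_k=e^{it\psi(\mathsf D)}f_k,\qquad v_k=\psi'(k\delta).$$

We keep only the indices with $f_k\neq0$. Let $w$ be a Schwartz function with $|w|\ge1$ on $[0,1]$ and $\operatorname{supp}\hat w\subset[-1,1]$. The space-time spectrum of $U_k=w(t/L)u_k$ lies in

$$\{(\xi,\tau):|\xi-k\delta|\le\delta,\ |\tau-\psi(\xi)|\le\delta^2\}.$$

The spectra of the products $U_kU_l$ have bounded overlap. Indeed, for fixed $s$ the function $H(d)=\psi(s+d)+\psi(s-d)$ satisfies

$$|H(d)-H(d')|\ge c_0|d^2-d'^2|\ge c_0|d-d'|^2,\qquad d,d'\ge0.$$

Thus the sum of two points of the spectra determines the unordered pair of their $\xi$-coordinates up to $O(\delta)$. Plancherel's theorem gives

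$$\Big\|\sum_kU_k\Big\|_4^4\le C\sum_{k,l}\iint|w(t/L)|^4|u_k|^2|u_l|^2\,dx\,dt. \tag{2.3}$$

Put $W_a(x)=a^{-1}(1+|x|/a)^{-2}$. Choose $\tilde\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Two integrations by parts bound the kernel of $\tilde\chi(\xi/\delta-k)e^{it\psi(\xi)}$ by $C(1+|t|/L)^2W_{1/\delta}(x+tv_k)$. By the Cauchy–Schwarz inequality,

$$|u_k(t,x)|^2\le C(1+|t|/L)^4F_k(x+tv_k),\qquad F_k=W_{1/\delta}*|f_k|^2.$$

So (2.3) is at most

$$C\sum_{k,l}\iint(1+|t|/L)^{-2}F_k(x)F_l\big(x+t(v_l-v_k)\big)\,dx\,dt.$$

Let $F=\sum_kF_k$. The terms with $k=l$ contribute at most $CL\|F\|_2^2$. If $a/2<L|v_k-v_l|\le a$, the term $(k,l)$ is at most $CL\int F_k\,(W_a*F_l)$. By positivity, all such terms together contribute at most $CL\|F\|_2^2$. Since $c_0\delta\le|v_k-v_l|\le4/c_0$ for $k\ne l$, only $O(\log L)$ dyadic values of $a$ occur.

Finally, $f_k(x)=\int f(x-y)\,\delta\check\chi(\delta y)e^{ik\delta y}dy$. Periodize in $y$ with period $2\pi/\delta$ and apply Parseval's identity and the Cauchy–Schwarz inequality. This gives $\sum_k|f_k|^2\le CW_{1/\delta}*|f|^2$. Hence $\|F\|_2\le C\|f\|_4^2$. □

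**Lemma 2.3** (cf. [11])**.** *Let $X$ be a closed subspace of an $L^p$ space, $1<p<\infty$. Let $-G$ generate a linear $C_0$-semigroup on $X$ with $\|e^{-sG}\|\le Me^{-\varepsilon s}$, $\varepsilon>0$. For a finite matrix $k$ of real functions in $L^1(0,\infty)$, put*

$$\varphi(z)=\int_0^\infty e^{-sz}k(s)\,ds,\qquad\varphi(G)=\int_0^\infty k(s)e^{-sG}ds,\qquad m(\kappa)=\|\varphi(\kappa+i\,\cdot)\|_{M_p}.$$

*Then $m(\kappa)\le m(0)$ for $\kappa\ge0$. As an operator between $\ell^p$-sums of copies of $X$, $\varphi(G)$ satisfies*

$$\|\varphi(G)\|\le2M^2\int_0^\infty\frac{m(\kappa)}{\varepsilon+\kappa}\,d\kappa .$$

*Proof.* The first assertion holds because $e^{-\kappa|s|}$ is an average of the characters $e^{is\eta}$.

Fix $\kappa>0$ and a vector $x$. Put $V(s)=e^{-\kappa s}e^{-sG}$, $k_\kappa(s)=e^{-\kappa s}k(s)$ and $\Phi(t)=1_{\{t<0\}}V(-t)x$. Since $sV(s)=\int_0^sV(t)V(s-t)\,dt$,

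$$Z_\kappa x:=\int_0^\infty s\,k_\kappa(s)V(s)x\,ds=\int_0^\infty V(t)\,(k_\kappa*\Phi)(t)\,dt.$$

By Fubini's theorem, convolution with $k_\kappa$ has norm at most $m(\kappa)$ on $X$-valued $L^p$ functions. Also $\|\Phi\|_p\le M(\varepsilon+\kappa)^{-1/p}\|x\|$. Hölder's inequality now gives $\|Z_\kappa\|\le M^2m(\kappa)/(\varepsilon+\kappa)$. As $\int_0^\infty2se^{-2\kappa s}d\kappa=1$, we have $\varphi(G)=2\int_0^\infty Z_\kappa\,d\kappa$. □

The last lemma supplies the nonlinearities in our examples.

**Lemma 2.4.** *Let $S$ be a surjective linear isometry of a real Banach space $Z$. Let $w,g\in Z$ and $\gamma>0$, and suppose that*

$$\|w-\lambda S^kw\|\ge\gamma\qquad\text{for all integers }k\neq0\text{ and all }\lambda\in[0,1].$$

*Then there is a positively homogeneous mapping $F:Z\to Z$, with Lipschitz constant at most $4\|g\|/\gamma$, such that $F(S^kw)=S^kg$ for all $k\in\mathbb Z$.*

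*Proof.* Taking $\lambda=0$ gives $\|w\|\ge\gamma$. Therefore

$$\phi_k(v)=\sup_{\lambda\ge0}\Big(\lambda-\frac2\gamma\|v-\lambda S^kw\|\Big)_+$$

is finite, and $\phi_k(S^kw)=1$. Each $\phi_k$ is positively homogeneous and $(2/\gamma)$-Lipschitz.

If $\phi_k(v)>0$ and $\phi_l(v)>0$, then $\|\lambda S^kw-\lambda'S^lw\|<\gamma\max\{\lambda,\lambda'\}$ for some $\lambda,\lambda'>0$. The hypothesis forces $k=l$. Define $F(v)=\sum_k\phi_k(v)S^kg$. At most two indices contribute to $F(v)-F(v')$, which proves the Lipschitz bound. □

## 3. Main results

We begin with the linear estimates that take the place of stability.

**Proposition 3.1.** *Let $X$ be a closed subspace of an $L^p$ space, $4/3\le p\le4$. Let $-B$ generate a linear $C_0$-semigroup on $X$ with $\|e^{-tB}\|\le Me^{-2t}$. For $N\ge3$, put $h=1/N$ and $\Lambda=(\log N)^{1-2/q}$. The following estimates hold with $C=C(p,M)$.*

(i) *If $p\ge2$, then $\big(h\sum_{n=0}^{N-1}\|JR^nx\|^p\big)^{1/p}\le C\Lambda\|x\|$ for $x\in X$.*

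(ii) *If $p\le2$, then $\big\|h\sum_{n=0}^{N-1}JR^ng_n\big\|\le C\Lambda\big(h\sum_{n=0}^{N-1}\|g_n\|^p\big)^{1/p}$ for $g_n\in X$.*

(iii) *$\|(R^n-e^{-nhB})B^{-1}\|\le CN^{-2/3}\log N$ for $0\le n\le N$.*

*Proof.* We apply Lemma 2.3 with $G=\frac h2B$ and $\varepsilon=1/N$.

*Step 1: the oscillating factor.* Let $0<\kappa\le1/2$ and $\psi=\psi_\kappa$. We claim that

$$\sum_{n=0}^{m-1}\|e^{in\psi(\mathsf D)}f\|_q^q\le Cm\Lambda^q\|f\|_q^q,\qquad1\le m\le N. \tag{3.1}$$

For $q=2$ this is Plancherel's theorem. By Riesz–Thorin interpolation it suffices to treat $q=4$, and we may take $f$ to be a Schwartz function.

Let $\mathcal I$ consist of the $O(\log N)$ dyadic intervals that meet $\{1/N\le|\xi|\le N\}$. For $I=\pm[2^l,2^{l+1})$, write

$$\psi(\pm2^l\eta)=\sigma_l\tilde\psi(\eta),\qquad\sigma_l=8^l(1+4^l)^{-2}\le1.$$

By (2.2), $|\tilde\psi''|\asymp1$ on $[1/2,4]$. Rescaling Lemma 2.2 gives

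$$\int_0^m\|e^{it\psi(\mathsf D)}P_If\|_4^4\,dt\le Cm\log N\,\|P_If\|_4^4.$$

Lemma 2.1(iii) and the Cauchy–Schwarz inequality give

$$\Big\|\sum_{I\in\mathcal I}P_Iv\Big\|_4^4\le C\log N\sum_{I\in\mathcal I}\|P_Iv\|_4^4,\qquad\sum_I\|P_If\|_4^4\le C\|f\|_4^4.$$

The remaining frequencies form three intervals, on which $t\psi$ has variation $O(1)$ for $0\le t\le N$. Lemma 2.1(i) applies there. Altogether,

$$\int_0^m\|e^{it\psi(\mathsf D)}f\|_4^4\,dt\le Cm(\log N)^2\|f\|_4^4.$$

Since $\operatorname{Var}\psi=2\pi$, Lemma 2.1(i) also gives $\|e^{in\psi(\mathsf D)}f\|_4\le C\|e^{it\psi(\mathsf D)}f\|_4$ for $t\in[n,n+1]$. This proves (3.1).

*Step 2: proof of (i) and (ii).* Let $m(\kappa)$ be the $M_q$ norm of the column $(\rho r^n)_{0\le n<N}$ on the line $\operatorname{Re}z=\kappa$. By duality, it is also the $M_{q'}$ norm of the corresponding row.

Let $\kappa\le1/2$ and $w=|\rho|$. The function

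$$w|r|^n=w(1-4\kappa w^2)^{n/2}$$

is at most $C(1+\kappa n)^{-1/2}$, and has at most four intervals of monotonicity in $\xi$. The function $\rho/|\rho|$ has variation $\pi$. Hence

$$\big\|\rho|r|^n\big\|_{M_q}^q\le C(1+\kappa n)^{-1/2}.$$

Summation by parts with (3.1) yields

$$m(\kappa)^q\le C\Lambda^q\sum_{n=0}^{N-1}(1+\kappa n)^{-1/2}\le C\Lambda^qN(1+\kappa N)^{-1/2}.$$

Now let $\kappa\ge1/2$. Then $|\rho r^n|\le1/\kappa$ and

$$|(\rho r^n)'|\le w^2+Cnw^3e^{-2n\kappa w^2},\qquad w\asymp(1+\kappa+|\xi|)^{-1}.$$

For $n\ge1$ we have $\int_0^\infty ns^{-3}e^{-cn\kappa/s^2}ds=1/(2c\kappa)$. Thus $\operatorname{Var}(\rho r^n)\le C/\kappa$ for all $n\ge 0$, and $m(\kappa)\le CN^{1/q}/\kappa$.

The two bounds give

$$\int_0^\infty\frac{m(\kappa)}{1/N+\kappa}\,d\kappa\le C\Lambda N^{1/q}.$$

Lemma 2.3 applied to the column proves (i). Applied to the row, it proves (ii).

*Step 3: proof of (iii).* Put $\varphi(z)=(r(z)^n-e^{-2nz})/z$. The numerator is the Laplace transform of an exponentially decaying measure of total mass zero. So $\varphi$ is the Laplace transform of an integrable function, and $(R^n-e^{-nhB})B^{-1}=\frac h2\varphi(G)$. We have

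$$\varphi(i\xi)=e^{-2in\xi}\,\frac{e^{in\eta(\xi)}-1}{i\xi},\qquad\eta(\xi)=2\xi-2\arctan\xi,$$

where $|\eta|\le|\xi|^3$ and $|\eta'|\le2\xi^2$. The first factor is a translation. Split the second smoothly into pieces supported where $|\xi|\asymp2^l$. As $|1/2-1/p|\le1/4$, Lemma 2.1(ii) gives

$$\|\varphi(i\,\cdot)\|_{M_p}\le C\sum_{l\in\mathbb Z}2^{-l}\min\{N8^l,(N8^l)^{1/4}\}\le CN^{1/3}.$$

By Lemma 2.3, this bound holds on every line $\operatorname{Re}z=\kappa>0$. On such a line we also have $\|1/z\|_{M_p}\le1/\kappa$ and $\operatorname{Var}r^n\le2\pi n$, so that $\|\varphi(\kappa+i\,\cdot)\|_{M_p}\le CN/\kappa$. The integral in Lemma 2.3 is therefore at most $CN^{1/3}\log N$. □

The convergence theorem follows from these estimates.

**Theorem 3.2.** *Let $X$ be a closed subspace of an $L^p$ space, $4/3\le p\le4$. Assume that*

(i) *$-B$ generates a linear $C_0$-semigroup on $X$ with $\|e^{-tB}\|\le Me^{\omega t}$, $\omega\ge0$;*

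(ii) *$A:X\to X$ is Lipschitz with constant $K$;*

(iii) *$x_0\in D(B)$.*

*Let $u$ be the mild solution of (1.1), and let $\{x_n\}$ be given by (1.2). There are $C$ and $N_0$, depending only on $p,M,\omega,K$, such that for $N\ge N_0$,*

$$\max_{0\le n\le N}\|x_n-u(nh)\|\le CN^{-2/3}\exp\big(C(\log N)^{2/3}\big)\,\|Ax_0+Bx_0\|. \tag{3.2}$$

*Proof.* Put $d=\|Ax_0+Bx_0\|$ and $t_n=nh$. Subtract $x_0$ from $u$ and from the iterates, and replace $A$ by $A(x_0+\cdot)+Bx_0$. We may thus assume that $x_0=0$ and $\|A0\|=d$. Next add $(\omega+2)I$ to $B$ and subtract it from $A$, enlarging $K$. This changes neither $u$ nor $\{x_n\}$, and Proposition 3.1 now applies. Put $E=N^{-2/3}\log N$, and note that

$$\Lambda^{q'}=(\log N)^{(q-2)/(q-1)}\le(\log N)^{2/3}. \tag{3.3}$$

For any sequence $g=(g_k)_{0\le k<N}$ in $X$, put $g_{-1}=0$, $\Delta g_k=g_k-g_{k-1}$, and

$$(\mathcal Vg)_n=h\sum_{k<n}JR^{n-1-k}g_k,\qquad(\mathcal Ug)_n=\sum_{k<n}\int_{t_k}^{t_{k+1}}e^{-(t_n-s)B}g_k\,ds.$$

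Since $hJ=(I-R)B^{-1}$, summation by parts gives

$$(\mathcal Vg)_n=\sum_{k<n}(I-R^{n-k})B^{-1}\Delta g_k.$$

The same formula holds for $\mathcal U$, with $e^{-hB}$ in place of $R$. By Proposition 3.1(iii),

$$\|(\mathcal Vg)_n-(\mathcal Ug)_n\|\le CE\sum_{k<N}\|\Delta g_k\|. \tag{3.4}$$

From now on let

$$g_k=-Ay_k,\qquad f_k=-Au(t_k),\qquad e_n=\|x_n-u(t_n)\|.$$

By (2.1), $x_n=(\mathcal Vg)_n$. Gronwall's lemma applied to the mild equation gives $\|u(t+s)-u(t)\|\le C\|u(s)\|\le Cds$ for $s,t\in[0,1]$. Hence

$$\|u(t_n)-(\mathcal Uf)_n\|\le Cdh,\qquad\sum_{k<N}\|\Delta f_k\|\le Cd. \tag{3.5}$$

Put $a_n=\|x_{n+1}-x_n\|/h$ and $S_m=h\sum_{n=0}^ma_n$, with $S_m=0$ for $m<0$. The Lipschitz condition on $A$ gives

$$\sum_{k<n}\|g_k-f_k\|^s\le C\sum_{k\le n}(e_k+dh)^s,\qquad s\in\{1,p\},\ n\le N, \tag{3.6}$$

and

$$\sum_{k\le m}\|\Delta g_k\|\le d+KS_m,\qquad m<N. \tag{3.7}$$

*Case $p\le2$.* Write

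$$x_n-u(t_n)=(\mathcal V(g-f))_n+((\mathcal V-\mathcal U)f)_n+\big((\mathcal Uf)_n-u(t_n)\big).$$

Proposition 3.1(ii) and (3.4)–(3.6) yield

$$e_n^p\le(C\Lambda dE)^p+(C\Lambda)^p\,h\sum_{k\le n}e_k^p.$$

For large $N$ we have $(C\Lambda)^ph\le1/2$. The discrete Gronwall lemma then gives $e_n\le C\Lambda dE\exp(C\Lambda^p)$. Since $p=q'$, (3.2) follows from (3.3).

*Case $p\ge2$.* We first bound the variation of $g$. We have

$$x_{n+1}-x_n=h\sum_{k\le n}JR^{n-k}\Delta g_k.$$

Minkowski's inequality, Proposition 3.1(i) and (3.7) give

$$\Big(h\sum_{n\le m}a_n^p\Big)^{1/p}\le b\,(d+S_m),\qquad b=C\Lambda\ge1.$$

Let $\ell$ be the largest integer with $(\ell h)^{1/p'}b\le1/2$. It is positive for large $N$. By Hölder's inequality, $S_m\le S_{m-\ell}+\frac12(d+S_m)$, that is,

$$d+S_m\le2(d+S_{m-\ell}).$$

Iterating $\lceil N/\ell\rceil\le C\Lambda^{p'}$ times and using (3.7), we obtain $\sum_{k<N}\|\Delta g_k\|\le Cd\exp(C\Lambda^{p'})$. Now write

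$$x_n-u(t_n)=((\mathcal V-\mathcal U)g)_n+(\mathcal U(g-f))_n+\big((\mathcal Uf)_n-u(t_n)\big).$$

By (3.4)–(3.6),

$$e_n\le CdE\exp(C\Lambda^{p'})+Ch\sum_{k\le n}e_k.$$

Since $p'=q'$, Gronwall's lemma and (3.3) prove (3.2). □

The power $N^{-2/3}$ in (3.2) cannot be improved. To see this, take $A=0$, $B=d/dx$ on $L^p(\mathbb R/2\pi\mathbb Z)$, and $x_0=k^{-1}\cos kx$ with $k=\lceil N^{2/3}\rceil$. The phase error at time one is $k-2N\arctan(k/2N)$, which tends to $1/12$. So the error is at least $cN^{-2/3}\|Bx_0\|$.

We next show that the range of $p$ is sharp.

**Theorem 3.3.** *Let $1\le p<4/3$ or $4<p<\infty$, let $X=L^p[0,1]$, and put*

$$\beta=\frac{1-4/q}{3-4/q}>0.$$

*There are a generator $B$ of a $C_0$-group of linear isometries, a nonexpansive $F:X\to X$ with $F(0)=0$, and $x_0\in D(B)$ with the following property. For $A=2I-F$, the solution of (1.1) satisfies $\|u(t)\|\le\|x_0\|$, whereas (1.2) gives*

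$$\|x_N\|\ge\exp(cN^\beta)\qquad\text{for all large }N.$$

*Proof.* We construct one block for each large $N$ and then take their direct sum. Let $L=\lceil C_1N^{1-\beta}\rceil$, with $C_1$ to be chosen. Then $L/N\to0$. In Steps 1–3, the constants do not depend on $C_1$ once $N$ is large enough.

*Step 1: free waves.* Let $B_N=2N\,d/dx$ on $L^p(\mathbb R)$. In this proof $J$ and $R$ are the operators associated with $B_N+2I$. Their symbols are $\rho(h+i\xi)$ and $r(h+i\xi)$.

Fix a real function $f\ne0$ with $\hat f\in C_c^\infty(\{1<|\xi|<2\})$. By means of these symbols, define the real functions

$$f_n=R^nf,\qquad v_n=Jf_n=\tfrac12(f_n+f_{n+1}),\qquad n\in\mathbb Z.$$

On the support of $\hat f$ we have $1-2h\le|r|^2\le1$. Thus $|r|^n=1+o(1)$ uniformly for $|n|\le4L$, and $|r|^n$ is monotone in $|\xi|$. Lemma 2.1(iv), Plancherel's theorem and interpolation give

$$\|v_n\|_q+\|J^{-1}f_n\|_q\le C(1+|n|)^{1/q-1/2},\qquad|n|\le2L. \tag{3.8}$$

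Lemma 2.1(ii) gives the rough bound

$$\|f_n\|_s+\|f_n'\|_s\le C(1+|n|),\qquad n\ge-2L,\ 1\le s\le\infty. \tag{3.9}$$

There is $c_1\in(0,1)$ such that

$$\int|\hat v_0|^2|\cos k\psi_h|\,d\xi\le(1-c_1)\int|\hat v_0|^2d\xi\qquad\text{for all integers }k\ne0.$$

Indeed, $|\hat v_0|\ge c$ and $|\psi_h'|\asymp1$ on a fixed interval. Moreover, the integral of $1-|\cos k\theta|$ over any interval of a given length is bounded below, independently of $k\neq0$.

Choose $c_2>0$ with $e^{-2c_2}-e^{2c_2}(1-c_1)\ge c_1/2$, and put $\mu=e^{c_2/L}$. Since

$$\langle v_m,v_n\rangle=\frac1{2\pi}\int|\hat v_0|^2|r|^{m+n}\cos((m-n)\psi_h)\,d\xi,$$

we obtain

$$\langle\mu^{-n}v_n-b\mu^{-m}v_m,\,v_n\rangle\ge(c_1/2-o(1))\|v_0\|_2^2\ge c \tag{3.10}$$

whenever $0\le n\le2L$, $m\ge-2L$, $m\ne n$ and $b\in[0,1]$.

*Step 2: a forced wave.* Put $(L_1,L_2)=(L,1)$ if $p>4$, and $(L_1,L_2)=(1,L)$ if $p<4/3$. Let $a_n=0$ for $n\le-2L_1$, let $a_n=1$ for $n\ge-L_1$, and interpolate linearly in between. Define

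$$z_n=a_nf_n,\qquad g_n=\frac{a_{n+1}-a_n}{h}J^{-1}f_{n+1},$$

$$w_n=\frac{z_n+z_{n+1}}2=a_nv_n+\frac{a_{n+1}-a_n}2f_{n+1}. \tag{3.11}$$

Then

$$z_{n+1}=Rz_n+hJg_n,\qquad n\in\mathbb Z. \tag{3.12}$$

Let $Z=\ell^p(\mathbb Z;L^p(\mathbb R))$, with the shift $(S\mathbf b)_n=b_{n+1}$. The operators $B_N$, $J$ and $R$ act on $Z$ coordinatewise. Put

$$\mathbf z=(\mu^{-n}z_n),\qquad\mathbf w=(\mu^{-n}w_n),\qquad\mathbf g=(\mu^{-n}g_n).$$

By (3.9), these sequences belong to $Z$, and

$$\|\mathbf z\|\ge\|f\|_p,\qquad\|\mathbf z\|+\|B_N\mathbf z\|\le CN^3. \tag{3.13}$$

*Step 3: feedback.* Let $\Phi\in\ell^{p'}(\mathbb Z;L^{p'}(\mathbb R))$ have coordinates $v_n$ for $L_2\le n<2L_2$, and zero elsewhere. For $k\ne0$ and $\lambda\in[0,1]$,

$$\langle\mathbf w-\lambda S^k\mathbf w,\Phi\rangle=\sum_{n=L_2}^{2L_2-1}\langle\mu^{-n}v_n-\lambda\mu^{-n-k}w_{n+k},\,v_n\rangle.$$

The last term in (3.11) affects at most $\min\{L_1,L_2\}=1$ summand, and changes it by at most $C/L_1=CL_2/L$. Hence, by (3.10), the sum is at least $cL_2$ for large $N$. So $\mathbf w$ satisfies the hypothesis of Lemma 2.4 with $\gamma=cL_2/\|\Phi\|$.

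If $p>4$, then (3.8) and (3.9) give

$$\|\mathbf g\|\le C\frac NL\,L^{2/q-1/2},\qquad\|\Phi\|\le C.$$

If $p<4/3$, they give

$$\|\mathbf g\|\le CN,\qquad\|\Phi\|\le CL^{2/q-1/2}.$$

In both cases $4\|\mathbf g\|/\gamma\le CNL^{2/q-3/2}$. Since $(1-\beta)(3/2-2/q)=1$, we can fix $C_1$ so that this is at most one. Lemma 2.4 provides a positively homogeneous nonexpansive mapping $F_N:Z\to Z$ with $F_N(S^k\mathbf w)=S^k\mathbf g$.

The sequence $X_k=(\mu S)^k\mathbf z$ has midpoints $(\mu S)^k\mathbf w$. By (3.12),

$$X_{k+1}=RX_k+hJF_N\Big(\frac{X_k+X_{k+1}}2\Big).$$

Thus $\{X_k\}$ is a midpoint sequence with step $1/N$ for $B_N+2I-F_N$. So is each of its positive multiples.

*Step 4: the direct sum.* The $\ell^p$-sum of the blocks $Z$ over all large $N$ is isometric to $L^p[0,1]$. On it, put $B=\bigoplus B_N$ and $F=\bigoplus F_N$. Let $x_0$ have $N$th component $N^{-5}\mathbf z$. By (3.13), $x_0\in D(B)$.

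The operator $A+B$ is m-accretive and vanishes at zero, so $\|u(t)\|\le\|x_0\|$. The midpoint rule acts blockwise. With step $1/N$, its $N$th block gives

$$\|x_N\|\ge N^{-5}\mu^N\|f\|_p=N^{-5}e^{c_2N/L}\|f\|_p.$$

This proves the theorem, because $N/L\asymp N^\beta$. □

Finally, we show that the linearity of $B$ is needed for every $p\ne2$.

**Proposition 3.4.** *Let $X=\ell^p$ or $X=L^p[0,1]$, where $1\le p<\infty$ and $p\ne2$. There are a positively homogeneous nonexpansive mapping $T:X\to X$, numbers $\tau>0$ and $\mu>1$, and $x_0\ne0$ such that the sequence*

$$x_{n+1}=x_n-\tau(I-T)\Big(\frac{x_n+x_{n+1}}2\Big) \tag{3.14}$$

*satisfies $\|x_n\|=\mu^n\|x_0\|$ for all $n\ge0$.*

*Proof.* Let $Z=\ell^p(\mathbb Z;X)$, with the shift $S$ as above. We regard real sequences as elements of $Z$ by multiplying them by a fixed unit vector of $X$.

Fix a real even function $\chi\ne0$ in $C_c^\infty(\{1<|\theta|<2\})$. For $t\in\mathbb R$, define the real sequence

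$$w_t(n)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{in\theta+it\tan(\theta/2)}\chi(\theta)\,d\theta.$$

By Lemma 2.1(iv), Parseval's identity and interpolation, $\|w_t\|_q\le C(1+|t|)^{1/q-1/2}$. For $k\ne0$ and $\lambda\in[0,1]$,

$$\langle w_t-\lambda S^kw_t,w_t\rangle\ge\frac1{2\pi}\int\chi^2(1-|\cos k\theta|)\,d\theta\ge c.$$

Put $(w,g_0)=(w_0,w_L)$ if $p>2$, and $(w,g_0)=(w_{-L},w_0)$ if $p<2$. Then $w$ satisfies the hypothesis of Lemma 2.4 with $\gamma=c/\|w\|_{p'}$, and

$$\|g_0\|_p/\gamma\le CL^{1/q-1/2}.$$

Fix $L>0$ so large that $4\|g_0\|_p<\gamma$.

For $\mu>1$ and an integer $m\ge2$, define

$$Q=(\mu S-I)(\mu S+I)^{-1},\qquad g=\Big(I+\frac LmQ\Big)^mw.$$

The symbol of $Q$ is $(\mu e^{i\theta}-1)/(\mu e^{i\theta}+1)$. As $\mu\downarrow1$ and $m\to\infty$, the symbol of $(I+\frac LmQ)^m$ tends to $e^{iL\tan(\theta/2)}$, together with its derivatives, on the support of $\chi$. Hence $g\to g_0$ in $\ell^1$. Fix $\mu$ and $m$ with $4\|g\|_p\le\gamma$. Lemma 2.4 gives a positively homogeneous nonexpansive $F$ with $F(S^kw)=S^kg$.

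The space $Z^m$ with the $\ell^p$ norm is isometric to $X$. On it, the mapping

$$T(v^1,\dots,v^m)=(F(v^m),v^1,\dots,v^{m-1})$$

is positively homogeneous and nonexpansive. Put $\tau=2m/L$, and let $y\in Z^m$ have components $y^l=(I+\frac2\tau Q)^{m-l}w$. With $S$ and $Q$ acting on each component,

$$T((\mu S)^ny)=\Big(I+\frac2\tau Q\Big)(\mu S)^ny.$$

Let $x_n=2(\mu S)^n(\mu S+I)^{-1}y$. Then

$$\frac{x_n+x_{n+1}}2=(\mu S)^ny,\qquad x_{n+1}-x_n=2Q(\mu S)^ny.$$

These identities give (3.14). That equation determines the sequence uniquely, since $I-T$ is accretive. Clearly $x_0\ne0$ and $\|x_n\|=\mu^n\|x_0\|$. □

**Theorem 3.5.** *Let $X=\ell^p$ or $X=L^p[0,1]$, where $1\le p<\infty$ and $p\ne2$. There are a single-valued m-accretive operator $B$ with $B0=0$ and a point $x_0\in D(B)$ such that (1.2), with $A=0$, gives $\|x_N\|\ge e^{cN}$ for all large $N$.*

*Proof.* Take $T,\tau,\mu$ from Proposition 3.4, and call its initial point $z$. Identify $X$ with the $\ell^p$-sum of countably many copies of itself, and put

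$$B=\bigoplus_{N\ge1}N\tau(I-T)$$

on its maximal domain. The resolvents of the blocks are everywhere defined, are nonexpansive and fix zero. Hence $B$ is m-accretive. The point $x_0=(N^{-3}z)_{N\ge1}$ lies in $D(B)$. With step $1/N$, the $N$th block follows (3.14). Therefore $\|x_N\|\ge N^{-3}\mu^N\|z\|$. □

In the following summary, convergence means that $\max_{n\le N}\|x_n-u(nh)\|\to0$ as $N\to\infty$.

**Corollary 3.6.** *Let $X=L^p[0,1]$, $1\le p<\infty$.*

(i) *The rule (1.2) converges for every Lipschitz accretive $A$, every densely defined linear m-accretive $B$ and every $x_0\in D(B)$ if and only if $4/3\le p\le4$.*

(ii) *With $A=0$, it converges for every m-accretive $B$ and every $x_0\in D(B)$ if and only if $p=2$.*

*Proof.* Part (i) follows from the Lumer–Phillips theorem and Theorems 3.2 and 3.3. Necessity in (ii) is Theorem 3.5. Sufficiency is classical. In a Hilbert space $R$ is nonexpansive and $(I-R)/h$ is the Yosida approximation of $B$ with parameter $h/2$, so the nonlinear Chernoff theorem of Brezis and Pazy [4] applies. □

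## 4. Applications

Our first application is a forward-backward form of (1.2). It uses one evaluation of $A$ and one resolvent of $B$ per step.

**Theorem 4.1.** *Let $X,A,B,x_0$ satisfy the assumptions of Theorem 3.2. Put $y_{-1}=x_0$ and*

$$y_n=\Big(I+\frac h2B\Big)^{-1}\Big(x_n-\frac h2Ay_{n-1}\Big),\qquad x_{n+1}=2y_n-x_n.$$

*Then (3.2) holds for this sequence for all large $N$.*

*Proof.* Translate so that $x_0=0$, as before, and put $\omega'=\omega+2$. The scheme becomes

$$x_{n+1}=x_n-h(B+\omega'I)y_n+hg_n,\qquad g_n=\omega'y_n-Ay_{n-1}.$$

Thus $x_n=(\mathcal Vg)_n$, with $\mathcal V$ formed from $B+\omega'I$. Put $f_n=\omega'u(t_n)-Au(t_n)$ and $e_{-1}=0$. Then

$$\|g_k-f_k\|\le C(e_{k-1}+e_k+e_{k+1}+dh),$$

$$\sum_{k\le m}\|\Delta g_k\|\le d+(K+\omega')\sum_{k\le m}\|y_k-y_{k-1}\|\le d+(K+\omega')S_m.$$

So (3.6) and (3.7) hold. The rest of the proof of Theorem 3.2 uses no other property of $g$. □

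Our second application concerns fixed points. Let $T$ be nonexpansive, $f$ a contraction and $\tau>0$. Consider the iteration that follows each midpoint step by a viscosity step:

$$z_n=x_n-\tau(I-T)\Big(\frac{x_n+z_n}2\Big),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n. \tag{4.1}$$

In a Hilbert space, the mapping $x_n\mapsto z_n$ is nonexpansive for every $\tau>0$. If $T$ has a fixed point and, for example, $\alpha_n=1/(n+2)$, then (4.1) converges strongly there by Xu's theorem [21]. In a general Banach space this mapping is nonexpansive for $\tau\le2$, the range that corresponds to (1.3). Outside Hilbert spaces, the viscosity step need not make all larger steps admissible.

**Theorem 4.2.** *Let $X=\ell^p$ or $X=L^p[0,1]$, where $1\le p<\infty$ and $p\ne2$. There are a nonexpansive mapping $T$ with $T0=0$, a step $\tau>2$ and a point $x_0$ with the following property. For $f=0$ and every sequence $\{\alpha_n\}\subset[0,1)$ with $\alpha_n\to0$, the iteration (4.1) satisfies $\|x_n\|\to\infty$.*

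*Proof.* Take $T,\tau,\mu,x_0$ from Proposition 3.4. Its midpoint mapping fixes zero and has an unbounded orbit, so $\tau>2$. This mapping is positively homogeneous. Hence the sequence (4.1) satisfies

$$\|x_n\|=\|x_0\|\prod_{k<n}\mu(1-\alpha_k).$$

The factors are positive and tend to $\mu>1$. □
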